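# Near-optimality and covering exponents combine in online POMDP planning

Claude

*Autonomous unpublished manuscript*

Abstract— **Páll, Tamás and Buşoniu proved that the online POMDP planner AEMS2 has error $\tilde O(n^{-1/\beta})$ after $n$ node expansions, where $\beta$ is the near-optimality exponent of the problem and its initial value bounds. We give a deterministic planner whose certified error after $\tilde O(n)$ arithmetic operations is $\tilde O(n^{-1/\beta-2/d})$, with the same $\beta$ and with $d$ the dimension of the beliefs. This holds for every finite POMDP with $\beta>0$, provided the upper bound is a maximum of finitely many linear functions, as the usual ones are. For consistent upper bounds, a variant has error $\tilde O(n^{-1/\beta-1/\kappa})$, where $\kappa$ is a covering exponent of the reachable beliefs. Among planners that output a controller, the first exponent is optimal for all $\beta>0$ and $d\ge2$. For $\kappa\ge2$, the second is the best exponent independent of $d$.**

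## I. Introduction

An online planner for a partially observable Markov decision process (POMDP) grows a tree of actions and observations from the current belief, and evaluates the leaves with bounds computed beforehand [3]. Anytime Error Minimization Search 2 (AEMS2) [2] is a standard example. Building on [4], Páll, Tamás and Buşoniu [1, Thm. 4] showed that its error after $n$ expansions is $\tilde O(n^{-1/\beta})$. The near-optimality exponent $\beta$ depends on the instance, and informed bounds can make it very small. They asked how to exploit such bounds quantitatively, and how $\beta$ is related to the covering number of the belief space.

Our first contribution is a planner with error
$$\tilde O\big(n^{-1/\beta-2/d}\big),$$
where reachable beliefs have at most $d+1$ nonzero entries. The exponent is strictly better whenever $\beta>0$. The budget includes all preprocessing, and the guarantee applies to a complete, executable policy.

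The difficulty lies in keeping the informed value of $\beta$. A leaf estimate with small *absolute* error helps when uncertainty decays through discounting [3, Thm. 3.1]. If it decays because the initial bounds become tight, that estimate can be worse than the bounds it replaces. We therefore store estimates whose error is small *relative* to their distance from the upper bound, and change the leaf selection rule so that the relative gain reaches the root.

Our second contribution concerns covering numbers. We prove the rate $\tilde O(n^{-1/\beta-1/\kappa})$ for a covering exponent $\kappa$. We then construct POMDPs on which every $n$-node controller loses $\Omega(n^{-1/\beta-1/\kappa-1/d})$. On these POMDPs AEMS2 certifies no better than $n^{-1/\beta}$, so a change of algorithm is necessary.

The closest guarantees are those of [1], [4], which give the term $1/\beta$ alone, and the covering bounds of [6], [7], which give at most $1/\kappa$. Depth and belief resolution are traded off in [8], [9], and lookahead is combined with grids in [10], but these bounds do not involve a near-optimality exponent. Optimistic planning with merged identical states is analyzed in [11], and lower bounds on controller memory appear in [18].

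Several of our tools have earlier sources. Relative tolerances come from relaxed dynamic programming [12], and our tables are approximate convex Pareto sets in the sense of [13], [14]. Their square-root spacing is a multiplicative form of Dudley's construction [15]; fast queries for its additive form are studied in [16]. Combining the answers of a cutting-plane run follows [17].

Section II gives background, Section III the algorithm, and Section IV its analysis. Section V proves the lower bounds, and Section VI concludes.

## II. Background

### A. Partially observable Markov decision processes

The states $S$, actions $U$ and observations $Z$ are finite, with $|U|=M$ and $|Z|=N$. The transition and observation functions are $T$ and $O$, the rewards $R(s,u)$ lie in $[0,1]$, and $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$, $R_u=R(\cdot,u)$, and
$$(A_{uz}x)(s')=O(s',u,z)\sum_s T(s,u,s')x(s).$$
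Every function of a belief is extended homogeneously to nonnegative vectors. The optimal $k$-step values then satisfy $V_0^*=0$ and
$$V_k^*(x)=\max_u\Big[R_u\cdot x+\gamma\sum_zV_{k-1}^*(A_{uz}x)\Big].\tag{1}$$
Their limit is $V^*$.

Fix an initial belief $x_0$ and let $v^*=V^*(x_0)$. A history-dependent policy $\pi$ has value $v(\pi)$ from $x_0$ and regret $\operatorname{reg}(\pi)=v^*-v(\pi)$. We treat randomized policies as mixtures of deterministic ones. An *$n$-node controller* is a policy with $n$ memory states. At each step it draws, from a distribution depending only on its memory state, an action and a map from observations to next memory states.

A tree *node* $y$ is an action-observation history of positive probability. It has depth $|y|$, belief $x(y)$, and probability $P(y)$ given its actions. Write $\tilde x(y)=\gamma^{|y|}P(y)x(y)$. The beliefs $x(y)$ are called reachable, and $d\ge1$ is an integer such that each has at most $d+1$ nonzero entries. The node and belief at time $j$ are denoted $y_j$ and $x_j$.

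We count arithmetic operations and comparisons on real numbers. The POMDP and its initial bounds are fixed, and constants may depend on them. The notation $\tilde O$ hides powers of logarithms.

### B. AEMS2 and its guarantee

Let $\underline V\le V^*\le\bar V$ be bounded functions on beliefs. The *contribution* of a node is $c(y)=(\bar V-\underline V)(\tilde x(y))$. A finite *tree policy* $h$ chooses one action at each inner node and contains all the children for that action. Its leaves are $\mathcal L(h)$, and its uncertainty is $\delta(h)=\sum_{y\in\mathcal L(h)}c(y)$. Let $W(h)$ and $L(h)$ be its values when the leaves are evaluated by $V^*$ and by $\underline V$, respectively.

AEMS2 repeatedly finds the tree policy with the largest upper bound and expands its leaf of largest contribution. Following [1], the *impact* $\alpha(y)$ is the supremum of $\delta(h)$ over tree policies in which $y$ is a leaf of largest contribution, or $0$ if there is none. Define
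$$Y_\eta=\{y:\ \alpha(y)\ge\eta,\text{ and some deterministic }\pi\text{ reaching }y\text{ has }\operatorname{reg}(\pi)\le\alpha(y)\}.$$
The near-optimality exponent is the smallest $\beta$ for which
$$|Y_\eta|=\tilde O(\eta^{-\beta}).\tag{2}$$
For $\beta>0$, under a consistency condition on $\underline V$, [1, Thm. 4] states that the tree policy $\hat h$ returned after $n$ expansions has $v^*-W(\hat h)=\tilde O(n^{-1/\beta})$. Our upper bounds hold for any $\beta>0$ satisfying (2).

## III. Algorithm: Relative Error Minimization Search

**Assumption 1:** $\bar V(x)=\max_i\bar a_i\cdot x$ for a given finite list of vectors $\bar a_i$.

This covers the uninformed bound $V_{\max}$, the QMDP bound, and the Fast Informed Bound [5] used in [1]. The algorithm never uses $\underline V$, so we need no assumption on it.

### A. Cells, plans and tables

Consider the faces of the belief simplex given by the maximal supports of reachable beliefs. Their union is closed under belief updates. Triangulate these faces into finitely many simplices, called *cells*, so that on each cell $\sigma$ the bound $\bar V$ agrees with one listed vector $\bar a_\sigma$. This is a fixed finite computation. Each cell has at most $d+1$ vertices, and a belief is assigned to the first cell that contains it.

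The inputs are a budget $n$, a relative accuracy $\mu\in(0,1]$, and an absolute accuracy $\tau\in(0,1/2]$. Let $H$ be the least positive integer with $\gamma^HV_{\max}\le\tau$, and set
$$C_0=\max\{V_{\max},\,1+\max_i\|\bar a_i\|_\infty\},\qquad J=\Big\lceil\log_2\frac{C_0N^H}{\tau}\Big\rceil,$$
$$\lambda=\frac{\mu}{16HJ},\qquad \Lambda=\ln\frac1{\lambda\tau}.$$
Both $H$ and $J$ are $O(\Lambda)$.

A $k$-step *plan* $(\pi,a)$ consists of a possibly randomized $k$-step policy and an estimate $a\in\mathbb R^S$. We also keep the true $k$-step value vector $\ell^\pi$. A plan is *optimistic at* $x$ if $a\cdot x\ge V_k^*(x)$.

For each $k\le H$ we store a table of plans, from which $\mathrm{Lookup}_k(x)$ selects one, after normalizing $x$. Table $0$ contains only the empty policy with $a=0$. The other tables are made by three operations.

1. **Backup at $x$.** Get $(\pi_{uz},a_{uz})=\mathrm{Lookup}_{k-1}(A_{uz}x)$ for all $u,z$. If $A_{uz}x=0$, reuse the plan of another observation. Form $a_u=R_u+\gamma\sum_zA_{uz}^\top a_{uz}$ and choose $u$ maximizing $a_u\cdot x$. Return $a_u$ with the policy that takes $u$ and then follows $\pi_{uz}$. Its true value vector obeys the same linear formula.
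2. **Mixture.** Take a convex combination of backups, mixing their policies with the same weights.
3. **Inflation in cell $\sigma$.** Keep the policy and replace $a$ by
$$(1-\lambda)a+\lambda(\bar a_\sigma+\tau\mathbf 1).\tag{3}$$

For $k\ge1$, every stored plan is a mixture of backups, inflated once. Since $1+\gamma C_0\le C_0$, all estimates have sup norm at most $C_0$. Policies are stored by pointers to the preceding table, so each entry is one controller node. Lemma 3 specifies which entries to store.

### B. Tree search

A leaf $y$ receives the plan $(\pi_y,a_y)=\mathrm{Lookup}_{H-|y|}(x(y))$. Its optimistic value and its *weight* are
$$b(y)=a_y\cdot\tilde x(y),\qquad \tilde c(y)=(a_y-\ell^{\pi_y})\cdot\tilde x(y).$$
At an inner node, $b(y)$ is the maximum over $u$ of $R_u\cdot\tilde x(y)$ plus the $b$-values of the children for $u$. Following maximizing actions gives the optimistic tree policy $h$. Put $\Delta(h)=\sum_{y\in\mathcal L(h)}\tilde c(y)$. Let $\pi_h$ follow $h$, then the leaf plans, and then a fixed action from time $H$ onward.

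For $i=1,\dots,J$, *class* $i$ consists of the leaves of $h$ with weight in $(2^{-i}C_0,2^{1-i}C_0]$. Relative Error Minimization Search (REMS) expands one whole class at a time. Leaves at depth $H$ have weight zero and are never expanded.

**Algorithm 1** REMS

```
Input: belief x0, budget n, accuracies μ and τ
1: build tables 1, ..., H and expand the root
2: loop
3:     find the optimistic tree policy h and record Δ(h)
4:     if Δ(h) ≤ 3τ, exit the loop
5:     D ← a class of leaves of h with largest total weight
6:     if expanding D would take the loop past 3n expansions, exit the loop
7:     expand every node of D and update the tree
8: end loop
Output: the recorded h with smallest Δ(h), and its controller
```

Denote the outputs by $\hat h$ and $\hat\pi$, and put $\Delta^*=\Delta(\hat h)$.

Each node stores its $b$-value, and the total weight and $J$ class totals of its optimistic subtree. An expansion changes these only along one path. A class is listed by descending into children with a positive total for that class, stopping if the budget is exceeded. The best iteration can be recovered by repeating the run. The search therefore costs $O(n)$ lookups and $n\operatorname{poly}(\Lambda)$ other operations.

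## IV. Performance Analysis of REMS

We begin with an *a posteriori* certificate. We then construct the tables and prove a finite-budget bound, from which both rates follow. Call the lookups *optimistic* if each returns a plan that is optimistic at the queried belief. In that case all weights lie in $[0,C_0]$.

**Theorem 2:** If the lookups are optimistic, then $v^*-W(\hat h)\le\operatorname{reg}(\hat\pi)\le\Delta^*+\tau$.

*Proof:* By (1) and induction from the leaves, the root's $b$-value is at least $V_H^*(x_0)\ge v^*-\tau$. For the optimistic $h$ of any iteration, this $b$-value equals $v_H(\pi_h)+\Delta(h)$, where $v_H$ is the value over the first $H$ steps. Rewards are nonnegative, so
$$\operatorname{reg}(\pi_h)\le v^*-v_H(\pi_h)\le\Delta(h)+\tau.\tag{4}$$
Finally, $W(h)\ge v(\pi_h)$. ■

The next lemma supplies the tables. Its oracle may give answers outside the set being approximated, and these need not be consistent with one another. This freedom lets us build each table from the previous one.

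**Lemma 3:** Fix an integer $m\ge1$ and a constant $C\ge1$. Let $K\subset[\tau,C]^m$ be finite and nonempty, and put $\chi(t)=\min_{q\in K}t\cdot q$. Suppose an oracle, given a nonzero $t\ge0$, returns $q\in[-C,C]^m$ with $t\cdot q\le\chi(t)$. With $\lambda^{-(m-1)/2}\operatorname{poly}(\Lambda)$ oracle calls and operations, one can build a table of convex combinations of oracle answers with the following property. For every probability vector $t$, an entry satisfying
$$t\cdot q\le(1+\lambda)\chi(t)$$
can be found in $\operatorname{poly}(\Lambda)$ operations, without the oracle.

*Proof:* We use the center-of-gravity method twice. Starting from a cube, each step takes the centroid $p$ of the remaining polytope, receives a vector $g$, and removes the points $p'$ with $g\cdot(p'-p)\ge0$. If $g=0$, everything is removed and the run ends. By Grünbaum's theorem [19], a halfspace containing the centroid of a convex body contains at least $1/e$ of its volume. Hence, for any prescribed side length $(\lambda\tau)^{O(1)}$, every subcube of that side has lost a point after $O(\Lambda)$ steps. In fixed dimension, the centroids cost $\operatorname{poly}(\Lambda)$ operations.

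Set
$$\theta=\frac{\lambda\tau}{14mC},\qquad \zeta=\frac{\theta\tau}2,\qquad \omega=\frac{\theta\tau}{4C}.$$
Index the table by the vectors $w\in[\omega,1]^m$ whose entries are integer powers of $1+\sqrt\lambda$ and whose largest entry is $1$. There are $O((\Lambda/\sqrt\lambda)^{m-1})$ of them. With $q_i^+=\max(q_i,0)$, define
$$\psi_w(q)=\tfrac12\sum_iw_i(q_i^+)^2,\qquad \psi_w^*(t)=\tfrac12\sum_it_i^2/w_i.$$
Then $\psi_w(q)=\max_{t\ge0}[t\cdot q-\psi_w^*(t)]$. For $q\in[-C,C]^m$, the maximum is attained in $[0,C]^m$.

*Building entry $w$.* Run the method on $[0,C]^m$. At centroid $t^j$, obtain the oracle answer $q^j$, put $f_j(t)=t\cdot q^j-\psi_w^*(t)$, and use $g=-\nabla f_j(t^j)$. Let $f=\min_jf_j$, taken over the whole run.

The function $f$ is $O(1/\omega)$-Lipschitz on the cube, so it is within $\zeta$ of its maximum on a subcube of side $\Omega(\zeta\omega)$. Some point $t$ of that subcube is removed at some step $j$. By concavity of $f_j$,
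$$f_j(t^j)\ge f_j(t)\ge\max f-\zeta.$$
By the minimax theorem, $\max f$ is the minimum of $\psi_w$ over the convex hull of the answers. Let $q^w$ attain this minimum. By Carathéodory's theorem, it can be found by solving a constant-size convex quadratic program for each set of at most $m+1$ answers.

Choose $j$ maximizing $f_j(t^j)$, and store $t^w=t^j$ and $b^w=t^j\cdot q^j$ together with $q^w$. The oracle's guarantee gives
$$t^w\cdot q\ge b^w\quad\text{for all }q\in K.\tag{5}$$
Moreover, for every $q\in\mathbb R^m$,
$$t^w\cdot q\ge b^w\ \Longrightarrow\ \psi_w(q)\ge b^w-\psi_w^*(t^w)\ge\psi_w(q^w)-\zeta.\tag{6}$$

*Answering query $t$.* Put $t'=t+\theta\mathbf1$ and run the method on $[\tau,C+1]^m$. At centroid $q$, let $\varrho=\min_iq_i/t_i'\ge\tau/2$. The numbers $\varrho t_i'/q_i$ lie in $[\omega,1]$, and the largest is $1$. Rounding them up gives an index
$$w_i=(1+\epsilon_i)\varrho t_i'/q_i,\qquad 0\le\epsilon_i\le\sqrt\lambda.$$
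If $t^w\cdot q<b^w$, use $g=-t^w$. Otherwise, keep $q^w$ as a candidate and use $g=t'$. At the end, return the candidate minimizing $t\cdot q^w$.

Let $q^*\in K$ attain $\chi(t)$. Some point $\bar q$ of $q^*+[0,\theta]^m$ is removed. By (5), a step of the first kind cannot remove it. It is therefore removed at a step that produces a candidate, and the centroid $q$ of that step satisfies
$$t'\cdot q\le t'\cdot\bar q\le\chi(t)+3mC\theta.$$
For this step, put $k_i=(q_i^w)^+/q_i$. Inequality (6) becomes
$$\frac\varrho2\sum_it_i'q_i(1+\epsilon_i)(k_i^2-1)\le\zeta.$$
For $\epsilon\ge0$ we have $(1+\epsilon)(k^2-1)\ge2(k-1)-\epsilon^2$, since the difference is $(k-1+\epsilon)^2+\epsilon(k-1)^2$. Using $\epsilon_i^2\le\lambda$ and $\zeta/\varrho\le\theta$, we obtain
$$t\cdot q^w\le t'\cdot(q^w)^+\le(1+\lambda/2)\,t'\cdot q+\theta\le(1+\lambda/2)\chi(t)+7mC\theta.$$
The last term equals $\lambda\tau/2$, which is at most $\lambda\chi(t)/2$. ■

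To build table $k$, take a cell $\sigma$ with vertices $v_1,\dots,v_m$, and define the *slack* of a vector $a$ by
$$q_i(a)=(\bar a_\sigma+\tau\mathbf1-a)\cdot v_i.$$
Let $K$ consist of the slacks of the value vectors of deterministic $k$-step policies. Then $K\subset[\tau,C]^m$ with $C=2C_0$. For $x=\sum_it_iv_i$, a plan is optimistic at $x$ exactly when $t\cdot q(a)\le\chi(t)$.

If the lookups in table $k-1$ are optimistic, (1) shows that a backup is an oracle for Lemma 3. Apply the lemma in every cell and inflate the resulting mixtures. Inflation multiplies slacks by $1-\lambda$, and $(1-\lambda)(1+\lambda)\le1$, so the lookups in table $k$ are optimistic as well. By induction, all the tables are built in
$$\mu^{-d/2}\operatorname{poly}(\Lambda)\tag{7}$$
operations.

We next bound the overestimation of a plan. For a $k$-step policy started from belief $x$, let $G_j=\sum_{i=j}^{k-1}\gamma^{i-j}R(s_i,u_i)$ and
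$$\Phi^\pi(x)=\sum_{j<k}\gamma^j\,\mathrm E_x^\pi\big[\bar V(x_j)+\tau-G_j\big].$$
Every term is nonnegative, because $\mathrm E[G_j\mid y_j]\le V^*(x_j)$.

**Lemma 4:** Every stored plan satisfies $(a-\ell^\pi)\cdot x\le\lambda\Phi^\pi(x)$ for all $x\ge0$.

*Proof:* Both sides vanish for $k=0$. For $k\ge1$, take a belief $x$ and let $\Phi_1^\pi$ be the sum defining $\Phi^\pi$ without its term $j=0$. By induction, a backup $(\pi,a')$ with first action $u$ satisfies
$$(a'-\ell^\pi)\cdot x=\gamma\sum_z(a_{uz}-\ell^{\pi_{uz}})\cdot A_{uz}x\le\lambda\gamma\sum_z\Phi^{\pi_{uz}}(A_{uz}x)=\lambda\Phi_1^\pi(x).$$
The two ends are linear under mixtures, so the inequality also holds for a mixture of backups. Since $\bar a_\sigma\cdot x\le\bar V(x)$ even outside $\sigma$, inflation (3) gives
$$(a-\ell^\pi)\cdot x\le(1-\lambda)\lambda\Phi_1^\pi(x)+\lambda\big(\bar V(x)+\tau-\ell^\pi\cdot x\big)\le\lambda\Phi^\pi(x).\quad■$$

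We can now give an *a priori* bound. For a set $\mathcal A$ of nodes, define
$$E_j(\pi,\mathcal A)=\gamma^j\,\mathrm E^\pi\big[(\bar V-V^*)(x_j)\,\mathbf 1\{y_j\notin\mathcal A\}\big],$$
$$\varepsilon(n,\mu)=\min_{\mathcal A}\ \sup_{\pi,\,j}\ \big[\mu E_j(\pi,\mathcal A)-\operatorname{reg}(\pi)\big].$$
The minimum ranges over sets of at most $n$ nodes that are closed under taking ancestors. By linearity, the supremum is the same over deterministic and randomized policies.

**Theorem 5:** With optimistic lookups, REMS achieves $\Delta^*\le\max\{\varepsilon(n,\mu),3\tau\}$.

*Proof:* Let $\mathcal A$ attain $\varepsilon=\varepsilon(n,\mu)$. Consider an iteration with $\Delta=\Delta(h)>\max\{\varepsilon,3\tau\}$, and put $\pi=\pi_h$. We show that at least a third of the selected class lies in $\mathcal A$.

Let $B_j$ be the event that $y_j$ equals, or descends from, a leaf of $h$ outside $\mathcal A$. This event is determined by $y_j$ and implies $y_j\notin\mathcal A$. With returns $G_j$ taken up to time $H$, Lemma 4 gives
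$$\sum_{y\in\mathcal L(h)\setminus\mathcal A}\tilde c(y)\le\lambda\sum_{j<H}\gamma^j\,\mathrm E^\pi\Big[\mathbf1_{B_j}\big((\bar V-V^*)(x_j)+\tau+(V^*(x_j)-G_j)\big)\Big].$$
We bound the three parts for each $j$.

- The first is at most $E_j(\pi,\mathcal A)\le(\varepsilon+\Delta+\tau)/\mu$, by (4).
- The second is at most $\tau$.
- The third has nonnegative conditional expectation given $y_j$, so we may drop the indicator. Following $\pi$ for $j$ steps and then acting optimally has value at most $v^*$. Hence $\gamma^j\mathrm E^\pi[V^*(x_j)-G_j]\le v^*-v_H(\pi)\le\Delta+\tau$.

Since $\mu\le1$, it follows that
$$\sum_{y\in\mathcal L(h)\setminus\mathcal A}\tilde c(y)\le\frac{\lambda H}\mu(\varepsilon+2\Delta+3\tau)<\frac\Delta{4J}.$$

The policy $h$ has at most $N^H$ leaves, so the leaves in no class weigh at most $\tau$ in total. The selected class therefore weighs at least $\Delta/(2J)$, and at least half of its weight lies in $\mathcal A$. Weights within a class differ by at most a factor of two. Thus at least a third of its members lie in $\mathcal A$.

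Suppose now that $\Delta>\max\{\varepsilon,3\tau\}$ at every iteration. Then the loop exits at line 6. The selected classes, including the last, are disjoint and contain more than $3n$ nodes. More than $n$ of these lie in $\mathcal A$, a contradiction. ■

It remains to compare $\varepsilon(n,\mu)$ with the exponent of [1].

**Lemma 6:** Let $\mathcal A_\eta$ consist of $Y_\eta$ and all its ancestors. For every $\pi$ and $j$,
$$\gamma^j\,\mathrm E^\pi\big[(\bar V-\underline V)(x_j)\mathbf1\{y_j\notin\mathcal A_\eta\}\big]\le\eta+\operatorname{reg}(\pi).\tag{8}$$
Under (2), $|\mathcal A_\eta|=\tilde O(\eta^{-\beta})$. Consequently $\varepsilon(n,\mu)\le\mu\,\tilde O(n^{-1/\beta})$, uniformly in $\mu\in(0,1]$.

*Proof:* It suffices to prove (8) for deterministic $\pi$. Truncate $\pi$ at depth $j$, and let $D$ be the set of its leaves outside $\mathcal A_\eta$. The left side of (8) is $\sum_{y'\in D}c(y')$. Suppose it is positive, and let $y$ have the largest contribution in $D$.

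Extend every leaf with contribution greater than $c(y)$ until all its new leaves have contribution at most $c(y)$. Discounting makes this possible at finite depth, and no leaf in $D$ is extended. In the resulting tree policy, $y$ has largest contribution. Hence $\alpha(y)\ge\sum_{y'\in D}c(y')$. Since $\pi$ reaches $y$ and $y\notin Y_\eta$, either $\alpha(y)<\eta$ or $\alpha(y)<\operatorname{reg}(\pi)$. This proves (8).

Let $\Gamma>0$ bound $\bar V-\underline V$. A tree policy has at most $N^k$ leaves of depth at most $k$, and its deeper leaves contribute at most $\gamma^k\Gamma$ in total. Every $y\in Y_\eta$ thus satisfies
$$\eta\le\alpha(y)\le N^k\gamma^{|y|}\Gamma+\gamma^k\Gamma.$$
Taking the least $k$ with $\gamma^k\Gamma\le\eta/2$ gives $|y|=O(\log(1/\eta))$. Adding the ancestors therefore costs only a logarithmic factor.

Finally, choose $\eta=\tilde O(n^{-1/\beta})$ with $|\mathcal A_\eta|\le n$. Since $\underline V\le V^*$ and $\mu\le1$, (8) gives $\mu E_j(\pi,\mathcal A_\eta)-\operatorname{reg}(\pi)\le\mu\eta$. ■

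**Theorem 7 (main result):** Suppose Assumption 1 holds and (2) holds with $\beta>0$. For $n\ge3$, run REMS with $\mu=n^{-2/d}$ and $\tau=n^{-\ln n}$. It uses $\tilde O(n)$ operations in total, and returns a controller with $\tilde O(n)$ nodes such that
$$v^*-W(\hat h)\le\operatorname{reg}(\hat\pi)\le\Delta^*+\tau=\tilde O\big(n^{-1/\beta-2/d}\big).$$

*Proof:* Here $\Lambda=O(\ln^2n)$. The tables cost $\tilde O(n)$ by (7), and so does the search. Theorems 2 and 5 and Lemma 6 bound the error by $n^{-2/d}\tilde O(n^{-1/\beta})+4\tau$. The last term is eventually smaller than every power of $1/n$. ■

REMS does not need to know $\beta$. Because it never uses $\underline V$, the theorem holds simultaneously for the exponents of all valid lower bounds, including $\underline V=V^*$. As an example, in the home assistance task of [1] the location is known and two switches are hidden. There $d=3$, and the guarantee improves by a factor $n^{-2/3}$, up to logarithms.

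We turn to covering numbers, which matter when the reachable beliefs fill little of a large simplex. Let $t$ be the barycentric coordinates of a belief in its cell. Its *box* at resolution $r$ is specified by the cell and the integers
$$\big\lfloor\ln(t_i+\tau)/\ln(1+r)\big\rfloor.$$
Call $\kappa>0$ a *covering exponent* if, for $r,\tau\le1/2$, the reachable beliefs meet at most $r^{-\kappa}\operatorname{poly}(\ln\frac1{r\tau})$ boxes. If their coordinates stay away from zero, this is the usual exponent of the covering number. A cell with $m$ vertices has at most $r^{-(m-1)}\operatorname{poly}(\ln\frac1{r\tau})$ boxes, since the other indices determine that of the largest coordinate up to $O(1)$ choices.

Call $\bar V$ *consistent* if $R_u\cdot x+\gamma\sum_z\bar V(A_{uz}x)\le\bar V(x)$ for all $x,u$. The uninformed, QMDP and Fast Informed bounds have this property.

**Theorem 8:** A variant of REMS returns, in $\tilde O(n)$ operations, a controller with certified regret $\tilde O(n^{-1/\beta-1/\kappa})$ in each of the following cases, where $\beta,\kappa>0$.

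(a) The upper bound is consistent and satisfies Assumption 1, (2) holds, and $\kappa$ is a covering exponent.

(b) Condition (2) holds for the uninformed bounds $0$ and $V_{\max}$, and the reachable beliefs can be covered by $\tilde O(r^{-\kappa})$ balls of $\ell_1$-radius $r$.

*Proof:* Fill the tables on demand. The first time table $k$ is queried in a box, perform a backup at the queried belief, inflate it, and store it for the whole box. Only reachable beliefs are queried, and Lemma 4 still applies. We must check optimism.

In case (a), consistency gives by induction that $a\cdot x\le\bar V(x)+\tau$ for stored plans and $a\cdot x\le\bar V(x)+\gamma\tau$ for backups, at every belief $x$. So the slacks $q$ of backups, like those in $K$, lie in $[(1-\gamma)\tau,C]^m$. If $t,t'$ are in the same box, then $t_i\le(1+r)t_i'+r\tau$. Hence
$$t\cdot q\le(1+r)\,t'\cdot q+r\tau mC\le(1+\lambda/2)\,t'\cdot q,\tag{9}$$
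when $r$ is a sufficiently small constant multiple of $\lambda$.

Let $q$ be the slack of the backup made at $t'$. Applying (9) to $q$, and then with $t,t'$ exchanged to the members of $K$, gives
$$t\cdot q\le(1+\lambda/2)\chi(t')\le(1+\lambda/2)^2\chi(t).$$
Since $(1-\lambda)(1+\lambda/2)^2\le1$, the inflated plan is optimistic throughout the box.

In case (b), run the algorithm with $\bar V=2V_{\max}$. Use the faces themselves as cells, and cubes of side $r$ as boxes. The reachable beliefs meet $\tilde O(r^{-\kappa})$ of these cubes. The slacks of backups and those in $K$ now lie in $[1,C]^m$. So $t\cdot q\le(1+mCr)\,t'\cdot q$ within a box, and optimism follows as before. Also, $\bar V-V^*$ is at most twice the uninformed gap, so (8) gives $\varepsilon(n,\mu)\le2\mu\,\tilde O(n^{-1/\beta})$ for $\mu\le1/2$.

In both cases, take $\tau=n^{-\ln n}$ and try $\mu=2^{-i}$ for $i=1,\dots,\lceil\ln^2n\rceil$. Abandon a run if it starts more than $n$ backups, and keep the best certificate. The total cost is $\tilde O(n)$. A run needs at most $H$ backups per box, and hence at most $\mu^{-\kappa}\operatorname{poly}(\ln n)$ in all. For large $n$, some run with $\mu=\tilde O(n^{-1/\kappa})$ therefore finishes. Theorems 2 and 5 and the bound on $\varepsilon(n,\mu)$ give the result. ■

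## V. Tightness of the Rates

The blind-policy lower bound is the best value obtained by repeating one action forever.

**Theorem 9:** Let $\gamma\in(0,1)$, $\beta>0$, an integer $d\ge2$, and $\kappa\in[2,d]$ be given. There is a finite POMDP with discount $\gamma$ and belief dimension $d$, equipped with the blind-policy lower bound and a consistent upper bound satisfying Assumption 1, such that:

(i) its near-optimality exponent is $\beta$, and $\kappa$ is a covering exponent;

(ii) every $n$-node controller has regret $\Omega(n^{-1/\beta-1/\kappa-1/d})$;

(iii) every tree policy with at most $n$ inner nodes has $v^*-L(h)=\Omega(n^{-1/\beta})$.

In the construction, the agent first observes digits that determine $d$ numbers. It is then asked to report one of the numbers, and receives a convex score.

### A. POMDP model

Choose an integer $M\ge\max\{2,1/\gamma\}$ such that $\rho=M^{-d/\beta}<\gamma$, and put $Q=M^{d/\kappa}\ge M$. The actions are $0,\dots,M-1$. Define
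$$o_u=\frac{u}{M-1}\Big(1-\frac1Q\Big),\qquad I_u=[o_u,o_u+1/Q].$$
These intervals lie in $[0,1]$ and have disjoint interiors. Composing $k$ of the maps $\xi\mapsto o_u+\xi/Q$ gives $M^k$ *level-$k$ intervals* of length $Q^{-k}$.

Let $\varphi$ be the distribution function of $\sum_{k\ge0}o_{u_k}Q^{-k}$ for independent uniform digits $u_k$. It is continuous, and $\varphi(o_u+\xi/Q)=(u+\varphi(\xi))/M$ for $\xi\in[0,1]$. The score is the convex function $F(\xi)=\int_0^\xi\varphi$. By symmetry, $F(1)=1/2$. The function
$$F_u(\xi)=F(o_u)+\frac uM(\xi-o_u)+\frac1{MQ}F\big(Q(\xi-o_u)\big)\tag{10}$$
equals $F$ on $I_u$ and continues along its tangents outside $I_u$. Since $F$ is affine on each interval outside $\bigcup_uI_u$, we have $F=\max_uF_u$.

Each state has a hidden part and a visible label, and the observation is that label. We allow signed rewards. An affine rescaling of rewards and bounds puts the rewards in $[0,1]$ and changes only constants.

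*Listening phase.* The hidden state lies in $\{0,\dots,d\}$ and starts at $0$. Rewards are zero. Every action other than $0$ leads to a visible absorbing sink with zero reward.

Under action $0$, the phase continues with probability $\rho/\gamma$, and a uniform label $z\in\{0,\dots,M-1\}^d$ is shown. The hidden state is then kept with probability $1/Q$. Otherwise it is redrawn, taking each value $i\ge1$ with probability $z_i/(2d(M-1))$, and $0$ with the remaining probability. Writing the belief as $x(i)=\xi_i/(2d)$ for $i\ge1$, the update is $\xi_i\mapsto o_{z_i}+\xi_i/Q$. After $k$ steps, $\xi$ is uniform on the $M^{dk}$ vectors of left endpoints of level-$k$ intervals.

*Reporting phase.* With the remaining probability $1-\rho/\gamma$, action $0$ starts this phase, and a uniform index $i\in\{1,\dots,d\}$ is shown. The label never changes afterward. The three hidden states are the vertices of the triangle
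$$\Theta=\{(p,w):w\ge0,\ |p|+w\le2\},$$
and we identify a belief with its mean in $\Theta$. From listening state $s$, the new hidden state is drawn with mean $(\mathbf1\{s=i\},1/(2d))$. The belief on entry is thus $(\xi_i,1)/(2d)$.

Action $u$ has the linear reward $F(o_u)w+\frac uM(p-o_uw)$, and updates the belief by
$$(p,w)\mapsto\frac1{\gamma M}\,(p-o_uw,\ w/Q).\tag{11}$$
This map sends $\Theta$ into itself, because $o_u+1/Q\le1$ and $\gamma M\ge1$. It is therefore realized by a stochastic matrix whose rows are the barycentric coordinates of the images of the vertices. Such embeddings of signed linear dynamics go back to [20].

By (10) and $F=\max_uF_u$, the function $wF(p/w)$, extended continuously to $w=0$, solves the Bellman equation of this phase. Hence it equals $V^*$ there.

*Bounds.* Set $\bar V=1$ while listening, $\bar V=0$ in the sink, and
$$\bar V(p,w)=\max\{0,\ p/2,\ p-w/2\}$$
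while reporting. Extend $\bar V$ additively over visible labels. It satisfies Assumption 1.

In the reporting phase, $\bar V$ replaces the graph of $F$ over $[0,1]$ by its chord. Its backup through $u$ replaces the graph of $F_u$ over $I_u$ by its chord, and so stays below $\bar V$. Consistency is immediate while listening and in the sink, and it extends to mixtures of labels by subadditivity. Iterating the Bellman operator now shows that $\bar V\ge V^*$.

Blind policies earn zero from the listening phase. While reporting, repeating $0$ earns $0$ and repeating $M-1$ earns $p-w/2$. The gap $\bar V-\underline V$ is therefore $1$ while listening. While reporting, it is zero unless $0<p<w$, and it is always at most $w$.

### B. Proof of Theorem 9

*Part (i).* Put $\vartheta=\rho/M^d$. There are $M^{dk}$ listening nodes of depth $k$, each with contribution $\vartheta^k$ and with $d$ reporting children. By (11), the condition $0<p<w$ holds after action $u$ only if $p/w$ was interior to $I_u$. So the nodes of positive contribution in each reporting subtree form a single path. Its $j$th node, counting from $0$, contributes at most $\vartheta^k(MQ)^{-j}$.

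A tree policy has at most one leaf on each such path. If $c(y)\le\vartheta^l$, it follows that
$$\alpha(y)\le(d+1)\sum_{k\ge0}M^{dk}\min\{\vartheta^k,\vartheta^l\}=O(\rho^l).$$
Only $O(lM^{dl})$ nodes contribute more than $\vartheta^l$. Since $M^{dl}=(\rho^l)^{-\beta}$, condition (2) holds.

Conversely, every listening node lies on an optimal policy. Truncate such a policy at depth $k$, and extend the leaves contributing more than $\vartheta^k$ as in Lemma 6. This shows that each listening node of depth $k$ has impact at least $\rho^k$. Thus $|Y_{\rho^k}|\ge M^{dk}$, and the exponent is exactly $\beta$.

For the covering exponent, take each maximal listening face as one cell. Let $\mathcal C$ be the support of the distribution $\varphi$; it contains every reachable $\xi_i$. By self-similarity, $\mathcal C\cap[Q^{-j-1},Q^{-j}]$ is covered by $O(r^{-\kappa/d})$ intervals of length $rQ^{-j}$. Each interval yields $O(1)$ box indices. Only $O(\ln\frac1{r\tau})$ values of $j$ are needed, since $[0,r\tau]$ also yields $O(1)$ indices. The remaining coordinate $x(0)$ is at least $1/2$, and its index is determined by the others up to $O(1)$ choices. Listening beliefs therefore meet $r^{-\kappa}\operatorname{poly}(\ln\frac1{r\tau})$ boxes. All other cells have dimension at most $2\le\kappa$.

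*Part (ii).* Draw in advance the digit labels, the number $k$ of listening steps, and the index $i$. These are independent of the policy's random choices. Given the digits and the memory at time $k$, the expected return for index $i$ is $\gamma^{k+1}f_i(\xi_i)/(2d)$, where $f_i$ is an affine minorant of $F$ on $[0,1]$. This is because reporting is open-loop, with rewards and dynamics linear in $(p,w)$, and the sink corresponds to the minorant $0$. Consequently
$$\operatorname{reg}(\pi)=\frac{\gamma-\rho}{2d^2}\sum_{k\ge0}\rho^k\,\mathrm E\Big[\sum_{i=1}^d(F-f_i)(\xi_i)\ \Big|\ k\Big].\tag{12}$$
For an $n$-node controller and fixed $k$, the tuple $(f_1,\dots,f_d)$ has at most $n+1$ possible values: one per memory state, and one for having already entered the sink.

Let $c_F=1/4-F(1/2)$. It is positive because $F$ is convex and not affine on $[0,1]$. Let $\xi<\xi'$ be left endpoints of distinct level-$k$ intervals, and let $f$ be an affine minorant of $F$. By iterating (10), the mean of $F-f$ at $\xi$ and $\xi+Q^{-k}$ exceeds its value at their midpoint by $c_F(MQ)^{-k}$. The function $F-f$ is convex and nonnegative, and $\xi+Q^{-k}\le\xi'$. Hence
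$$\max\{(F-f)(\xi),\,(F-f)(\xi')\}\ge c_F(MQ)^{-k}.$$
So each tuple makes the inner sum in (12) smaller than $c_F(MQ)^{-k}$ for at most one of the $M^{dk}$ vectors.

Take the least $k$ with $M^{dk}\ge2(n+1)$. At least half of the vectors incur that loss whatever the memory state is. Therefore
$$\operatorname{reg}(\pi)=\Omega\big(\rho^kQ^{-k}M^{-k}\big)=\Omega\big(n^{-1/\beta-1/\kappa-1/d}\big).$$

*Part (iii).* The number $L(h)$ is the value of following $h$ and then the best blind policy. Take the least $k\ge1$ with $M^{dk}\ge4n$. At least half of the listening nodes of depth $k$ have $\xi_1\ge o_1$. So at least a quarter have this property and are not inner nodes of $h$. For their digit sequences, the policy has entered the sink or become blind by time $k$, and all $f_i$ vanish. Since $F(o_1)>0$, (12) gives $v^*-L(h)=\Omega(\rho^k)=\Omega(n^{-1/\beta})$. ■

### C. Consequences

A planner that writes down a controller in $n$ operations produces $O(n)$ nodes. Taking $\kappa=d$ shows that the exponent of Theorem 7 is optimal among such planners, for every $\beta>0$ and $d\ge2$. Letting $d$ grow shows that, for $\kappa\ge2$, the exponent in Theorem 8(a) cannot be increased by an amount independent of $d$.

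Part (iii) shows that the certificate of AEMS2 has the slower rate on the same instances. These lower bounds concern executable policies and certificates. We claim none for $W(h)$, which credits a tree policy with an optimal continuation for free.

Some restriction on $\bar V$ is also necessary. Choosing $\underline V=\bar V=V^*$ in this POMDP makes every $Y_\eta$ empty, while part (ii) remains true.

## VI. Conclusions and Future Work

Tables with relative accuracy multiply the instance-dependent rate of AEMS2 by $n^{-2/d}$, or by $n^{-1/\kappa}$, at a polylogarithmic cost in computation. This gives a quantitative use of informed bounds, and it links the two complexity measures raised in [1]: their reciprocals add in the convergence rate.

The results are asymptotic. The constants and logarithmic powers grow with the dimension, and REMS has not been tested experimentally. We do not improve the stretched-exponential bound of [1] for $\beta=0$. Optimality for $d=1$ remains open, as does the exact rate when both $d$ and $\kappa<d$ are fixed.
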